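\documentclass[conference,10pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}

\newcommand{\ca}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\operatorname{poly}}
\newtheorem{df}{Definition}
\newtheorem{ps}{Proposition}
\newtheorem{lm}{Lemma}

\title{Distributed Edge Computing with Fixed Communication Delays: An Approximation Scheme with the ETH-Optimal Exponent $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed edge computing (DEC) shortens a computation by dividing it among nearby devices, which receive inputs and return results over one wireless channel. We study delay minimization in Gong's model, where the $N$ devices have arbitrary computation rates and arbitrary forward and backward communication delays that do not depend on the allocated workloads. For this general case, Gong gave a $k/N$-approximation for the communication order and a device selection heuristic without a guarantee. We first observe that Smith's rule gives the exact order. We then optimize selection, allocation and scheduling jointly: a deterministic algorithm achieves at most $1+\eps$ times the minimum delay using $O(N\log N)+2^{O(\eps^{-1/3}\log^2(1/\eps))}$ arithmetic operations. Finally, we prove that the joint problem is strongly NP-hard and that, under the Exponential Time Hypothesis (ETH), the exponent $1/3$ cannot be lowered. This contrasts with the case without backward communications, for which a fully polynomial scheme is known.
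\end{abstract}

\section{Introduction}\label{sc:intr}

An end device with a heavy, urgent computation is often surrounded by idle processors. \textit{Distributed edge computing} (DEC) puts several of them to work at once. Each helper, however, needs the wireless channel twice, for its input and for its result, and it keeps other helpers waiting both times. A good policy must therefore decide which devices take part, how much each computes, and in which order they communicate.

Gong~\cite{gong20} formulated this problem and found the optimal allocation for given devices and given communication orders. Two questions remained when both computation rates and communication delays are diverse. For the order, Proposition~4 of~\cite{gong20} guarantees a fraction $k/N$ of the largest workload that can be overlapped with the backward communications, by examining $O(N^k)$ partial orders. For the selection, \cite{gong20} proposes a greedy algorithm and leaves its analysis open.

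In this paper, we replace the $k/N$ guarantee for the ordering subproblem by a $1+\eps$ guarantee for the delay of the whole problem, and we determine what this accuracy costs. The difficulty lies in the selection. The forward and backward communications rank the devices in two unrelated orders, and the cost of adding a device depends on its place in both. Dynamic programming along one order, which suffices without backward communications, would have to remember too much about the other.

Our results, all in the model of~\cite{gong20}, are the following.
\begin{itemize}
\item For a given set of devices, we express the minimum delay in closed form (Proposition~\ref{ps:order}). This preliminary step applies Smith's classical rule and raises the ratio $k/N$ to $1$.

\item Our main result is a deterministic $(1+\eps)$-approximation for the joint problem that uses
\[O(N\log N)+2^{O(\eps^{-1/3}\log^2(1/\eps))}\]
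operations (Proposition~\ref{ps:scheme}). It assumes no bound on the diversity of rates or delays.

\item We show that the joint problem is strongly NP-hard, and that under ETH no scheme has an exponent smaller than $1/3$ (Proposition~\ref{ps:hard}).
\end{itemize}

Section~\ref{sc:rel} discusses earlier work and Section~\ref{sc:mod} states the model. Section~\ref{sc:alg} develops the algorithm, Section~\ref{sc:hard} gives the lower bound, and Section~\ref{sc:con} concludes. All proofs are in the appendix.

\section{Related Work}\label{sc:rel}

\noindent\textbf{Distributed edge computing.} The model is due to Gong~\cite{gong20}, as are the allocation rule and the optimality of non-preemptive schedules that send all inputs before collecting any result. Later papers~\cite{chen23,gong24} continue this line, including communications that depend on the workloads; we have not been able to consult their full texts. We know of no earlier approximation scheme or strong NP-hardness proof for the joint problem of~\cite{gong20}.

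\noindent\textbf{Divisible load scheduling.} Without backward communications, the model becomes single-round divisible load scheduling with startup times and infinite bandwidth. Yang et al.~\cite{yang07} showed that this problem is NP-hard and solvable in pseudo-polynomial time. Berli\'nska~\cite{berlinska10} gave a fully polynomial-time approximation scheme (FPTAS) through half-product minimization~\cite{badics98}. These are the closest results to ours, and both rely on a single order of the devices. Return messages were studied in~\cite{beaumont05,beaumont06}. There, however, communication times are proportional to the loads, and the optimality results concern FIFO or LIFO schedules.

\noindent\textbf{Scheduling and approximation techniques.} We use several known tools. The ordering rule is Smith's~\cite{smith56}. Convex quadratic relaxations of weighted completion time appear in~\cite{skutella01}, and its representation by a squared $L^2$ norm appears in~\cite{cole11}. We also use the merging of tiny items (see, e.g.,~\cite{alon98}), pipage rounding~\cite{ageev04}, and dynamic programming across cuts of low rank, in the spirit of~\cite{cunningham07}. Our lower bound starts from Dinur's short PCPs~\cite{dinur07}. The new ingredients are the low-rank approximation of the two-order objective and the reduction that matches its accuracy.

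\section{System Model and Problem Formulation}\label{sc:mod}

\noindent\textbf{Computation.} A workload $w>0$ can be split arbitrarily among a selected nonempty subset $S$ of the nodes $\ca N=\{1,\dots,N\}$. Node $i$ has rate $r_i>0$, so a share $w_i$ takes it time $w_i/r_i$.

\noindent\textbf{Communication.} A selected node $i$ needs a forward communication of duration $s_i\ge0$ before it computes, and a backward communication of duration $d_i\ge0$ afterwards. Neither depends on $w_i$. The channel carries one communication at a time, and preemption is allowed.

\noindent\textbf{Algorithm delay.} A schedule starts at time $0$. Its delay is the time when the last backward communication ends.

\begin{df}[Joint delay minimization]
Given rational $w$ and $(r_i,s_i,d_i)_{i\in\ca N}$, choose $S$, the shares $w_i$ and the communication schedule so as to minimize the delay. The minimum is denoted by $D^*$.
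\end{df}

\noindent\textbf{Notation.} Let $c_i=s_i+d_i$, $a_i=s_i/r_i$ and $b_i=d_i/r_i$. We identify a set with its indicator vector, and write $r(x)=\sum_ir_ix_i$ and $c(x)=\sum_ic_ix_i$. An operation is an arithmetic operation, a comparison or a floor on rationals.

\section{Joint Scheduling, Allocation and Selection for Minimizing Algorithm Delay}\label{sc:alg}

We first reduce the problem to the choice of $S$, and then to an instance whose size depends only on $\eps$. Next we show that an optimal selection is close to the solution of a convex program. This closeness is what makes dynamic programming affordable.

\subsection{Optimal Scheduling and Allocation for Given Nodes}

Define
\begin{align*}
\kappa_{ij}&=\min(s_ir_j,s_jr_i)+\min(d_ir_j,d_jr_i)\\
&=r_ir_j\big(\min(a_i,a_j)+\min(b_i,b_j)\big),
\end{align*}
and let $Q(S)=\sum_{i,j\in S,\,i\le j}\kappa_{ij}$. Note that $\kappa_{ii}=r_ic_i$ and $\kappa_{ij}\le(r_ic_j+r_jc_i)/2$, so $Q(S)\le r(S)c(S)$.

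\begin{ps}\label{ps:order}
The minimum delay with selected set $S$ is
\begin{equation}\label{eq:D}
D(S)=\max\Big\{c(S),\ \frac{w+Q(S)}{r(S)}\Big\}.
\end{equation}
It is attained by ordering forward communications by ascending $a_i$ and backward communications by descending $b_i$. The schedule and allocation take $O(N\log N)$ operations to find.
\end{ps}

The objective in Proposition~4 of~\cite{gong20} is the sum of $d_ir_j$ over pairs in which $i$ returns before $j$. In the above order every pair contributes $\max(d_ir_j,d_jr_i)$, so that objective is maximized exactly.

The quantity $Q(S)$ is the computing capacity lost while nodes communicate or wait. With $W_T(S)=Tr(S)-Q(S)$, we have $D(S)\le T$ if and only if $c(S)\le T$ and $W_T(S)\ge w$. For $x\in[0,1]^N$ and $t\ge0$, define the \textit{profiles}
\[A_x(t)=\sum_{i:\,a_i>t}r_ix_i,\qquad B_x(t)=\sum_{i:\,b_i>t}r_ix_i.\]
In the norm of $L^2[0,\infty)$ we have $\|A_x\|^2+\|B_x\|^2=\sum_{i,j}\kappa_{ij}x_ix_j$. Therefore
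\begin{equation}\label{eq:norm}
Q(S)=\tfrac12\|A_S\|^2+\tfrac12\|B_S\|^2+\tfrac12\sum_{i\in S}r_ic_i.
\end{equation}

\subsection{Reduction to a Small Instance}

Call an instance \textit{$U$-bounded} if it has at most $U$ nodes, and $w$ and all $r_i,a_i,b_i$ lie in $\{1,\dots,U\}$.

\begin{lm}\label{lm:kernel}
Let $1/\delta$ be a sufficiently large integer and let $\Delta>0$. With $O(N)+\poly(1/\delta)$ operations one can build an instance whose nodes represent disjoint groups of original nodes, and which is $\poly(1/\delta)$-bounded after a change of units. It has the following properties.
\begin{itemize}
\item[(a)] Replacing a selection by the union of its groups does not increase the delay.
\item[(b)] If $D^*\le\Delta\le2D^*$, its minimum delay is at most $(1+O(\delta))D^*$.
\end{itemize}
\end{lm}

Exhaustive search on this instance already gives an approximation scheme, but with a large power of $1/\eps$ in the exponent. The next two subsections bring that power down to $1/3$. In both, we fix a $U$-bounded instance and an integer $K$ with $8\le K\le U$.

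\subsection{Structural Properties of the Optimal Selection}

Let $T$ be the minimum delay of this instance. Let $S^*$ maximize $W_T(S)$ subject to $c(S)\le T$. Then $D(S^*)=T$. Put $R=r(S^*)$. A node is \textit{small} if $r_i\le R/K$ and $c_i\le T/K$, and \textit{large} otherwise. The set $\Lambda$ of large nodes in $S^*$ has at most $2K$ members. Consider the relaxation
\begin{equation}\label{eq:qp}
\begin{aligned}
\max\ \ &V(x)=Tr(x)-\tfrac12\|A_x\|^2-\tfrac12\|B_x\|^2\\
\text{s.t.}\ \ &x\in[0,1]^N,\quad c(x)\le T,\\
&x_i=\one[i\in\Lambda]\ \text{ for all large }i.
\end{aligned}
\end{equation}
It maximizes a concave quadratic under linear constraints, so an optimal $x$ can be found exactly in polynomial time~\cite{kozlov80}. By the KKT conditions, there is $\lambda\ge0$ with $\lambda(T-c(x))=0$ such that the numbers
\[g_i=r_i\Big(T-\int_0^{a_i}\!A_x-\int_0^{b_i}\!B_x-\lambda(a_i+b_i)\Big)\]
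satisfy, for small $i$, $x_i=1$ if $g_i>0$ and $x_i=0$ if $g_i<0$. These conditions are linear in $\lambda$. We take $\lambda\le T$, which is possible because $\lambda=T$ already makes every $g_i$ negative. Define
\[Z=\Lambda\cup\{i\text{ small}:g_i>0\},\qquad F=S^*\triangle Z.\]
Thus $Z$ is the selection that the relaxation suggests, and $F$ is the set of nodes on which it errs.

\begin{lm}\label{lm:prox}
We have $r(F)\le4R$ and
\[\sum_{i\in F}|g_i|+\tfrac12\|B_{S^*}-B_x\|^2\le\frac{4RT}{K}.\]
\end{lm}

The equation $g_i=0$ describes a decreasing boundary in the $(a,b)$ plane. Lemma~\ref{lm:prox} says that the errors lie near this boundary on average. Along the boundary, the two orders are reverses of each other. Hence the nodes that need a real decision almost follow a single order.

\subsection{Near-Optimal Selection of Nodes}\label{ssc:sur}

We now blur the backward order, finely for nodes near the boundary and coarsely for nodes far from it. Let $f=B_F$, and let $\hat f$ be $f$ rounded down to the set $\{0\}\cup\{(1+1/K)^j:j=0,1,\dots\}$. The function $\hat f$ is nonincreasing, is at most $U^2$, and vanishes from $U$ on. It has $O(K\log U)$ jumps, all at points of $\{1,\dots,U\}$. Define
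\begin{align*}
p(a)&=\lambda a+\int_0^aA_x,\\
q(b)&=\lambda b+\int_0^b\max(B_x,\hat f/3),\\
h_i&=|T-p(a_i)-q(b_i)|.
\end{align*}

Split $\{1,\dots,U\}$ into \textit{blocks}: each jump point of $\hat f$ is a block, and so is each maximal run of other integers. For $m=0,1,\dots$, let $H_m=2^mT/K$. The \textit{cells of level $m$} are obtained by splitting each block according to the value of $\lfloor Kq(b)/H_m\rfloor$. Cells are intervals of integers, and any two are nested or disjoint. Let $m_i$ be the least $m$ with $h_i\le H_m$, and let $I_i$ be the cell of level $m_i$ that contains $b_i$.

Describe a selection $S$ by $y_i=\one[i\in S\triangle Z]$. Put $\sigma_i=-1$ for $i\in Z$ and $\sigma_i=1$ otherwise, so that $\one[i\in S]=\one[i\in Z]+\sigma_iy_i$. Then $Q(S)$ is an affine function of $y$ plus
\begin{equation}\label{eq:flip}
\sum_{i<j}\sigma_i\sigma_jr_ir_j\big(\min(a_i,a_j)+\min(b_i,b_j)\big)y_iy_j.
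\end{equation}
The \textit{surrogate} $\tilde Q$ has the same affine part. In~\eqref{eq:flip}, whenever $I_i\cap I_j\ne\emptyset$, it replaces $\min(b_i,b_j)$ by the largest element of $I_i\cup I_j$ if $\sigma_i=\sigma_j$, and by the smallest element otherwise. Let $\tilde\kappa_{ij}$ be the resulting integer coefficient of $y_iy_j$.

The algorithm does not know $(T,R,\Lambda,\hat f)$, so it tries every \textit{guess} for this tuple. By~\eqref{eq:D}, $T$ is among the numbers $\max\{c,(w+Q)/r\}$ with positive integers $r,c,Q\le2U^5$. There are $U^2$ choices of $R$, $U^{O(K)}$ choices of $\Lambda$, and $U^{O(K\log U)}$ choices of $\hat f$. A guess is discarded if~\eqref{eq:qp} is infeasible. Any other guess defines $x$, $\lambda$, $Z$ and $\tilde Q$, with ties broken by a fixed rule.

\begin{lm}\label{lm:error}
For every guess, $\tilde Q(S)\ge Q(S)$ for all $S$. For the correct guess,
\[\tilde Q(S^*)\le Q(S^*)+156\,RT/K^3.\]
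\end{lm}

\begin{lm}\label{lm:dp}
For every guess, $U^{O(K\log U)}$ operations suffice to find, for each attainable value of $(r(S),c(S))$, a set that has this value and minimizes $\tilde Q$.
\end{lm}

The cube in Lemma~\ref{lm:error} has three sources. One factor $1/K$ comes from Lemma~\ref{lm:prox}, one from the width of a cell, and one from the total rate of the nodes of $F$ in a cell. The exponent in Lemma~\ref{lm:dp} is only linear in $K$. Algorithm~\ref{al:main} combines these steps.

\begin{algorithm}[t]
\textbf{input:} $w$, $(r_i,s_i,d_i)_{i\in\ca N}$, $\eps$\;
set $1/\delta=\lceil C/\eps\rceil$ for a large absolute constant $C$\;
set $K=\lceil(156/\delta)^{1/3}\rceil$ and $D_1=\min_i(c_i+w/r_i)$\;
\ForEach{$\Delta\in\{2^{-j}D_1:0\le j\le\lceil\log_2N\rceil\}$}{
build the instance of Lemma~\ref{lm:kernel}\;
\ForEach{guess $(T,R,\Lambda,\hat f)$ with \eqref{eq:qp} feasible}{
solve \eqref{eq:qp} and construct $\tilde Q$\;
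record the nonempty sets found by Lemma~\ref{lm:dp}, with their delays \eqref{eq:D} converted to the original time unit\;}}
let $S$ be the union of the groups in the best recorded set\;
\textbf{output:} $S$, scheduled as in Proposition~\ref{ps:order}
\caption{Approximate joint delay minimization}\label{al:main}
\end{algorithm}

\begin{ps}[Main result]\label{ps:scheme}
For every instance and every $\eps\in(0,1/2]$, Algorithm~\ref{al:main} returns a selection, an allocation and a schedule with delay at most $(1+\eps)D^*$. It uses $O(N\log N)+2^{O(\eps^{-1/3}\log^2(1/\eps))}$ operations.
\end{ps}

For any fixed accuracy, the number of operations thus grows with $N$ no faster than that of sorting the nodes.

\section{Limits of Approximation}\label{sc:hard}

ETH asserts that 3SAT has no algorithm that is subexponential in the number of variables. By the sparsification lemma, it excludes time $2^{o(m)}$ for formulas with $m$ clauses~\cite{ipz01}.

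\begin{ps}\label{ps:hard}
Joint delay minimization is strongly NP-hard, and it has no FPTAS unless $\mathrm P=\mathrm{NP}$. Under ETH, there is no constant $\theta<1/3$ for which it has a $(1+\eps)$-approximation scheme running in time $2^{O(\eps^{-\theta})}$ times a polynomial in the input length.
\end{ps}

Since the case $d_i=0$ has an FPTAS~\cite{berlinska10}, returning the results makes the problem harder. The proof also explains the exponent. It packs $\Theta(n)$ nodes into a square of side $O(1/n)$ in the $(a,b)$ plane. All of them are then close enough to the boundary to need a decision, while their two orders can encode a graph. The right and wrong decisions differ in delay by a factor $1+\Omega(n^{-3})$.

\section{Conclusion and Future Work}\label{sc:con}

With workload-independent communication delays, the minimum delay of DEC can be approximated to any fixed accuracy with $O(N\log N)$ operations, and under ETH the best exponent of $1/\eps$ is $1/3$. The scheme is a theoretical result: its constants are large, and we report no experiments. Open questions include removing the factor $\log^2(1/\eps)$, finding a practical algorithm with a comparable guarantee, and treating random rates and delays.

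\section*{APPENDIX}

\subsection*{Proof of Proposition~\ref{ps:order}}

We bound the lost capacity pair by pair. Take any schedule for $S$ with delay $T$. Clearly $T\ge c(S)$. Suppose the forward communication of $i$ ends at time $t_i$ and its backward communication starts at time $T-e_i$. Order the nodes by $t_i$. Then $t_j$ is at least $s_j$ plus the sum of $s_i$ over the earlier nodes, so
\[\sum_jr_jt_j\ge\sum_jr_js_j+\sum_{i<j}\min(s_ir_j,s_jr_i).\]
Reversing time gives the same bound for $e_j$ and $d_j$. Hence
\[w\le\sum_jr_j(T-t_j-e_j)\le Tr(S)-Q(S),\]
and $T\ge D(S)$.

Conversely, let $T=D(S)$. Using the stated orders, place the forward communications consecutively from time $0$, and the backward ones consecutively up to time $T$. They do not overlap, because $T\ge c(S)$. Both pairwise bounds are now equalities. The capacities $r_j(T-t_j-e_j)$ are therefore nonnegative and sum to $Tr(S)-Q(S)\ge w$. Allocate $w$ in proportion to them. \hfill$\blacksquare$

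\subsection*{Proof of Lemma~\ref{lm:kernel}}

The proof rounds and merges nodes. Choose units with $\Delta=w=1$. We only delete nodes, lower rates, raise communication delays, and merge nodes by adding their triples $(r_i,s_i,d_i)$. A merged node can be simulated by its members, which share its communication periods and split its workload in proportion to their rates. This gives (a).

For (b), we follow a set $S$ through the construction, starting from an optimal set, for which $1/2\le D(S)\le1$. While $D(S)\le2$ we have $r(S)\ge1/2$. So lowering $r(S)$ by $O(\delta)$, and raising $c(S)$ and $Q(S)$ by $O(\delta)$, raises $D(S)$ by $O(\delta)$. Call $u_i=r_i+c_i$ the current \textit{size} of node $i$. A node whose rate becomes zero is deleted, which cannot raise $D(S)$.

\textit{Step 1.} Delete the nodes with $c_i>1$; none is in $S$. Cap all rates at $1/\delta$. If now $r(S)<1/\delta$, no node of $S$ was changed. Otherwise replace $S$ by a minimal subset of total rate at least $1/\delta$. Since $Q\le rc$, its delay is at most $D^*+\delta$. In both cases $r(S)\le2/\delta$, so $S$ has total size $O(1/\delta)$.

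From now on, changing each triple by $O(\delta^3u_i)$ per coordinate is harmless. Such a change moves $\kappa_{ij}$ by $O(\delta^3u_iu_j)$, so it moves $r(S)$, $c(S)$ and $Q(S)$ by $O(\delta)$.

\textit{Step 2.} Round $r_i$ down, and $s_i,d_i$ up, to multiples of $\delta^3u_i$. This is harmless. The triples now lie on $O(\delta^{-9})$ rays from the origin.

\textit{Step 3.} Call a node tiny if its size is below $\delta^{10}$. On each ray, merge the tiny nodes greedily into bundles of size in $[\delta^{10},2\delta^{10})$, and delete the remainder, whose size is below $\delta^{10}$. Replace the tiny nodes of $S$ on this ray by a maximal collection of bundles of no larger total size. Less than $2\delta^{10}$ of size is lost per ray, so $r(S)$ drops by $O(\delta)$. Neither $c(S)$ nor the profiles increase. The last term of~\eqref{eq:norm} increases by $O(\delta^{10}/\delta)$. Every size is now at least $\delta^{10}$, so $|S|=O(\delta^{-11})$.

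\textit{Step 4.} Let $\zeta=\delta^{14}$. Round $r_i$ down to a multiple of $\zeta$. Then round $s_i$ and $d_i$ up to positive multiples of $\zeta r_i$. Each change is at most $\zeta/\delta\le\delta^3u_i$, which is harmless. Now $r_i,a_i,b_i$ are positive multiples of $\zeta$ and are $O(1/\zeta)$. So there are $\poly(1/\delta)$ distinct triples, and it suffices to keep $O(\delta^{-11})$ copies of each.

Multiplying rates by $\zeta^{-1}$, times by $\zeta^{-2}$ and the workload by $\zeta^{-3}$ gives a $\poly(1/\delta)$-bounded instance. Each step is one pass over the nodes with $\poly(1/\delta)$ buckets. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lm:prox}}

We bound the integrality gap of~\eqref{eq:qp} by pipage rounding, and then expand $V$ around its maximizer. The multilinear extension of $W_T$ is
\[\overline W(z)=Tr(z)-\sum_ir_ic_iz_i-\sum_{i<j}\kappa_{ij}z_iz_j.\]
We claim that if $z\in[0,1]^N$ has $c(z)\le T$ and is integral on the large nodes, then
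\begin{equation}\label{eq:pipage}
\overline W(z)\le W_T(S^*)+RT/K.
\end{equation}
If $z_i$ and $z_j$ are fractional, move them to $z_i+t/c_i$ and $z_j-t/c_j$. This preserves $c(z)$, and $\overline W$ is convex in $t$ because $\kappa_{ij}\ge0$. So one of the two can be made integral without decreasing $\overline W$. Repeat until at most one fractional coordinate remains, and set it to zero. It belongs to a small node, so the loss is at most $RT/K$. The resulting set has $c(S)\le T$, which proves~\eqref{eq:pipage}.

Let $x'$ be $x$ with the large coordinates set to zero. From $\kappa_{ij}\le(r_ic_j+r_jc_i)/2$ and $c(x')\le T$ we get
\[\overline W(x')\ge Tr(x')\big(1-\tfrac1K-\tfrac12\big).\]
Together with~\eqref{eq:pipage}, $W_T(S^*)\le RT$ and $K\ge8$, this gives $r(x')\le3R$. Since $x=1$ on $Z$, we get $r(F)\le r(S^*)+r(x')\le4R$.

Let $\Gamma=\frac12\sum_{i\in\Lambda}r_ic_i$. Then
\[V(x)-\overline W(x)=\sum_ir_ic_i\Big(x_i-\frac{x_i^2}2\Big)\le\Gamma+\frac{3RT}K,\]
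while $V(S^*)\ge W_T(S^*)+\Gamma$. By~\eqref{eq:pipage}, $V(x)-V(S^*)\le4RT/K$. Finally, $V$ is quadratic with $\partial_iV(x)=g_i+\lambda c_i$, so
\begin{align*}
V(x)-V(S^*)={}&\sum_ig_i\big(x_i-\one[i\in S^*]\big)\\
&+\lambda\big(c(x)-c(S^*)\big)\\
&+\tfrac12\|A_{S^*}-A_x\|^2+\tfrac12\|B_{S^*}-B_x\|^2.
\end{align*}
By the KKT conditions, the first sum equals $\sum_{i\in F}|g_i|$ and the second term is nonnegative. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lm:error}}

No replacement lowers a coefficient in~\eqref{eq:flip}, so $\tilde Q\ge Q$. For the correct guess, we charge the error to the distances $h_i$.

\textit{Total distance.} By definition,
\[r_ih_i\le|g_i|+r_i\int_0^{b_i}(\hat f/3-B_x)_+.\]
Summing over $i\in F$ turns the last term into $\int_0^\infty f\,(\hat f/3-B_x)_+$. We have $f\le B_{S^*}+B_x$, because $F\subseteq S^*\cup Z$ and $x=1$ on $Z$. Wherever $\hat f/3>B_x$, it follows that $B_{S^*}-B_x\ge f-2B_x\ge f/3$. There the integrand is at most $f^2/3\le3(B_{S^*}-B_x)^2$, and elsewhere it is zero. Lemma~\ref{lm:prox} gives
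\begin{equation}\label{eq:dist}
\sum_{i\in F}r_ih_i\le\sum_{i\in F}|g_i|+3\|B_{S^*}-B_x\|^2\le\frac{24RT}K.
\end{equation}

\textit{One cell.} Let $I=\{\ell,\dots,u\}$ be a cell of level $m$. We claim
\begin{equation}\label{eq:cell}
(u-\ell)\sum_{j\in F:\,b_j\in I}r_j\le\frac{3H_m}{K^2}.
\end{equation}
This is trivial if $u=\ell$. Otherwise $I$ contains no jump point, so $\hat f$ has a constant value $\phi$ on $[\ell-1,u]$. The sum in~\eqref{eq:cell} equals $f(\ell-1)-f(u)\le\phi/K$. (If $\phi=0$, then $f=0$ there, since $f$ is integer valued.) Also $(u-\ell)\phi/3\le q(u)-q(\ell)\le H_m/K$. These two bounds give~\eqref{eq:cell}.

\textit{Charging.} Only pairs $i,j\in F$ with nested cells contribute to $\tilde Q(S^*)-Q(S^*)$. Charge each such pair to a member $i$ with $I_j\subseteq I_i$. Its contribution is at most $r_ir_j(\max I_i-\min I_i)$. By~\eqref{eq:cell}, node $i$ is charged at most $3r_iH_{m_i}/K^2$ in total. The choice of $m_i$ gives $H_{m_i}\le2h_i+T/K$. By~\eqref{eq:dist} and $r(F)\le4R$, the error is at most
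\[\frac3{K^2}\Big(\frac{48RT}K+\frac{4RT}K\Big)=\frac{156RT}{K^3}.\]
\hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lm:dp}}

We show that every cut of the forward order has low rank. Index the nodes so that $a_1\le a_2\le\cdots$, and fix $t$. We claim that the matrix $(\tilde\kappa_{ij})_{i\le t<j}$ has rank $O(K\log U)$.

Since $T\ge1$ and $\lambda\le T$, we have $h_i/T\le1+2U+2U^3$. So only the first $O(\log U)$ levels are used, and we ignore the others. Let $\tau=T-p(a_t)$. Call an interval \textit{active} if, for some $m$, it is a cell of level $m$ that contains a point $b$ with $|q(b)-\tau|\le H_m$. At one level, such points give $O(K)$ values of $\lfloor Kq(b)/H_m\rfloor$. The integers with one given value form an interval, which yields at most two cells that are not whole blocks. There are $O(K\log U)$ blocks. Hence there are $O(K\log U)$ distinct active intervals.

Consider the rows $i$ with a given interval $I_i$ and sign $\sigma_i$. In column $j$, the number that $\tilde Q$ uses for $\min(b_i,b_j)$ is either $b_i$ in all these rows, or the same constant in all of them. Leave aside the term $\sigma_i\sigma_jr_ir_ja_i$, which has rank one over the whole matrix. These rows then have the form $r_i(X+b_iY)$ for fixed vectors $X$ and $Y$, so they span at most two dimensions. The same holds for columns. Thus the rows and columns with active intervals contribute $O(K\log U)$ to the rank.

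Now let $i\le t$ with $I_i$ inactive. We have
\[q(b_i)\ge T-p(a_i)-H_{m_i}\ge\tau-H_{m_i},\]
so inactivity forces $q(b_i)>\tau+H_{m_i}$. As $q$ varies by at most $H_{m_i}/K$ on $I_i$, we get $q>\tau$ on all of $I_i$. Symmetrically, if $j>t$ and $I_j$ is inactive, then $q<\tau$ on all of $I_j$. Such $I_i$ and $I_j$ are disjoint and $b_j<b_i$, so $\tilde\kappa_{ij}=\sigma_i\sigma_jr_ir_j(a_i+b_j)$. This remaining submatrix has rank at most two, which proves the claim.

Decide $y_1,y_2,\dots$ in turn. After step $t$, the \textit{state} consists of $r$ and $c$ of the nodes selected so far, and the vector $(\sum_{i\le t}\tilde\kappa_{ij}y_i)_{j>t}$. The state and $y_{t+1}$ determine the next state and the increment of $\tilde Q$. So it suffices to keep one cheapest partial assignment per reachable state. The vector lies in a fixed space of dimension $O(K\log U)$, and is therefore determined by that many fixed coordinates. All its coordinates, as well as $r$ and $c$, are integers of magnitude $\poly(U)$. Hence $U^{O(K\log U)}$ states are reachable at each step. The final states are the pairs $(r(S),c(S))$. \hfill$\blacksquare$

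\subsection*{Proof of Proposition~\ref{ps:scheme}}

Using one node gives $D^*\le D_1$. In an optimal schedule some node $i$ has a share of at least $w/N$, so $c_i+w/(Nr_i)\le D^*$ and $D_1\le ND^*$. Thus some $\Delta$ in Algorithm~\ref{al:main} satisfies $D^*\le\Delta\le2D^*$.

Take the instance built for this $\Delta$, with $K\le U=\poly(1/\delta)$, and take the correct guess. Lemma~\ref{lm:dp} yields a set $S$ with $r(S)=R$, $c(S)=c(S^*)\le T$ and $\tilde Q(S)\le\tilde Q(S^*)$. By Lemma~\ref{lm:error} and the choice of $K$,
\[Q(S)\le\tilde Q(S)\le\tilde Q(S^*)\le Q(S^*)+\delta RT.\]
By~\eqref{eq:D}, $D(S)\le(1+\delta)T$. By Lemma~\ref{lm:kernel}, the output has delay at most $(1+O(\delta))D^*$, which is at most $(1+\eps)D^*$ for large $C$.

Each $\Delta$ costs $O(N)+X$ operations, where
\[X=U^{O(K\log U)}=2^{O(\eps^{-1/3}\log^2(1/\eps))}.\]
There are $\lceil\log_2N\rceil+1$ values of $\Delta$, and $X\log N\le X^2+\log^2N$. This gives the stated bound. \hfill$\blacksquare$

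\subsection*{Proof of Proposition~\ref{ps:hard}}

We encode a coloring problem as a sum of squares, and realize each square as the deviation of a profile from a target on a short interval.

\textit{Step 1: the source problem.} Dinur~\cite{dinur07} proved that SAT has PCPs with $\log_2(m\poly\log m)$ random bits, $O(1)$ queries, perfect completeness and soundness $1/2$. So a 3-CNF formula with $m$ clauses can be mapped in polynomial time to one with $m\poly\log m$ clauses, with the following gap. If the first is satisfiable (the \textit{yes} case), so is the second. Otherwise (the \textit{no} case), every assignment violates a constant fraction of the clauses of the second.

We apply three standard transformations, each of which changes the size and the gap by constant factors. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by not-all-equal constraints on $(\ell_1,\ell_2,y)$ and $(\bar y,\ell_3,z)$, with $y$ private and $z$ global. Give each occurrence of a variable its own copy, and tie the copies by equalities along an expander~\cite{py91}. Express each negation by one inequality constraint and each equality by two.

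The result is a family of $m\poly\log m$ sets of size two or three, with each element in at least one and at most $\nu=O(1)$ sets. In the yes case, some 2-coloring of the elements leaves no set monochromatic. In the no case, every 2-coloring leaves a constant fraction of the sets monochromatic.

\textit{Step 2: a sum of squares.} Form the incidence graph, with elements on the left and sets on the right. Label the sets greedily from $\{2,4,\dots,2^{3\nu}\}$ so that intersecting sets get different labels. Attach to each element a pendant right vertex with label $P=2^{3\nu+1}$. Let $n$ be the number of edges. By taking disjoint copies, we may assume that $n$ exceeds any given constant. Write $\omega_v$ for the label of a right vertex $v$, and $\omega_k$ for the label of the right end of edge $k$. For $\sigma\in\{\pm1\}^n$, define
\[E_v(\sigma)=\Big(\sum_{k\ni v}\omega_k\sigma_k\Big)^2,\qquad E(\sigma)=\sum_vE_v(\sigma),\]
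and let $E_0=\sum_v\min_\sigma E_v(\sigma)$.

At a pendant vertex, $E_v$ is constant. At a set, $E_v$ is minimal exactly when its signs are not all equal. At an element, $P$ exceeds the sum of the other weights, so $E_v$ is minimal exactly when all other signs oppose the pendant sign. Hence $\min E=E_0$ in the yes case. Given any $\sigma$, color each element by its pendant sign. For a monochromatic set, either its own term or the term of one of its elements is not minimal. The terms are integers and the degrees are bounded, so in the no case $\min E\ge E_0+\xi n$ for a constant $\xi>0$.

\textit{Step 3: the nodes.} Let $L$ be a large integer constant. Until $L$ is fixed in Step~7, the constants in $O(\cdot)$ depend on neither $L$ nor $n$. Put $M=L^2n$ and $\eta=1/M$.

The $j$th left vertex gets the center $z_v=(2j-1)L\eta$. The $j$th right vertex gets the center $z_v=\omega_v-2+(2j-1)L\eta$. The \textit{slot} of $v$ is $(z_v-L\eta,z_v+L\eta)$, and its \textit{core} is $(z_v-\eta,z_v+\eta)$. Each side has at most $n$ vertices and $2nL\eta=2/L$. So the slots of each side are disjoint and lie in $(0,P)$.

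An edge $k$ with left end $u$ and right end $v$ gives two nodes $k^+$ and $k^-$, with coordinates
\[(p_{k^\pm},q_{k^\pm})=(z_u\mp\eta,\ z_v\pm\eta).\]
Both have the nominal rate $\bar r_k=2+z_u+z_v=\omega_k+O(1/L)$. For $z\in[0,P]$, let
\[\mu_A(z)=M+\frac12\sum_{i:\,p_i<z}\bar r_i,\qquad\alpha(z)=1-\int_0^z\frac{dt}{\mu_A(t)},\]
where $i$ ranges over these $2n$ edge nodes. Define $\mu_B$ and $\beta$ in the same way from the $q_i$. Both $\mu_A$ and $\mu_B$ lie between $M$ and $M(1+O(L^{-2}))$. The actual parameters of $i=k^\pm$ are $a_i=\alpha(p_i)$, $b_i=\beta(q_i)$ and
\[r_i=r_k=\frac{2\bar r_k}{\alpha(z_u)+\beta(z_v)}=\bar r_k+O(1/M),\]
with $s_i=r_ia_i$ and $d_i=r_ib_i$. We also add $M$ \textit{anchor} nodes with $r_i=a_i=b_i=1$ and $p_i=q_i=0$.

\textit{Step 4: completing the square.} Let $R_0=M+\sum_kr_k$. Define a target profile $\rho_A$ by $\rho_A(\alpha(z))=\mu_A(z)$ for $0<z\le P$, by $\rho_A=R_0$ on $[0,\alpha(P))$, and by $\rho_A=0$ on $[1,\infty)$. Define $\rho_B$ likewise, and set
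\[T=2+\int\rho_A+\int\rho_B,\qquad W_0=\tfrac12\|\rho_A\|^2+\tfrac12\|\rho_B\|^2.\]
A change of variables gives $\int_{a_i}^1\rho_A=p_i$ and $\int_{b_i}^1\rho_B=q_i$. So~\eqref{eq:norm} yields, for every $S$,
\begin{equation}\label{eq:square}
\begin{aligned}
W_T(S)={}&W_0+\sum_{i\in S}\gamma_i\\
&-\tfrac12\|A_S-\rho_A\|^2-\tfrac12\|B_S-\rho_B\|^2,
\end{aligned}
\end{equation}
where $\gamma_i=r_i\big(2+p_i+q_i-r_i(a_i+b_i)/2\big)$.

Anchors have $\gamma_i=1$. For $i=k^\pm$ we have $2+p_i+q_i=\bar r_k$. The slopes of $\alpha$ and $\beta$ differ by $O(1/(L^2M))$, so
\[a_i+b_i=\alpha(z_u)+\beta(z_v)+O(\eta^2/L^2).\]
Thus $\gamma_i=O(\eta^2/L^2)$, and the edge nodes contribute $O(n\eta^2/L^2)$ in absolute value to the sum in~\eqref{eq:square}.

Define
\[G_A(z)=A_S(\alpha(z))-\mu_A(z)=\!\!\sum_{i\in S:\,p_i<z}\!\!r_i-\mu_A(z),\]
and $G_B$ likewise. Then
\begin{equation}\label{eq:dev}
\|A_S-\rho_A\|^2=\alpha(P)\big(r(S)-R_0\big)^2+\int_0^P\frac{G_A^2}{\mu_A},
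\end{equation}
and similarly for $B$. We write $G$ for $G_A$ on the left side and for $G_B$ on the right side.

The function $G$ changes only at the ends of cores. In the slot of $v$ it takes three successive values $G_-,G_0,G_+$, on intervals of lengths $(L-1)\eta$, $2\eta$ and $(L-1)\eta$. Let $n_k=|S\cap\{k^+,k^-\}|$. Put $\sigma_k=1$ if $k^+\in S$, and $\sigma_k=-1$ otherwise. Then
\begin{equation}\label{eq:jump}
G_+-G_-=\sum_{k\ni v}(n_kr_k-\bar r_k).
\end{equation}
Call $v$ \textit{proper} if $n_k=1$ for all $k\ni v$. For proper $v$, the first jump is $\pm\frac12\sum_{k\ni v}\omega_k\sigma_k+O(1/L)$, so
\begin{equation}\label{eq:core}
(G_0-G_-)^2=E_v(\sigma)/4+O(1/L).
\end{equation}

\textit{Step 5: the yes case.} Take $\sigma$ with $E(\sigma)=E_0$. Select all anchors and, for each edge $k$, the node with sign $\sigma_k$. Then $r(S)=R_0$ and all vertices are proper. The function $G$ starts at $0$, and by~\eqref{eq:jump} it is $O(n/M)=O(L^{-2})$ outside the cores. By~\eqref{eq:core} and $L^{-4}=n\eta/L^2$,
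\[\int_0^P(G_A^2+G_B^2)\le\frac\eta2\big(E_0+O(n/L)\big).\]
Since $1/\mu_A,1/\mu_B\le\eta$, equations~\eqref{eq:square} and~\eqref{eq:dev} give
\begin{equation}\label{eq:yes}
W_T(S)\ge W_0+M-\frac{\eta^2}4\big(E_0+O(n/L)\big).
\end{equation}
The profiles differ from their targets by $O(1)$, and only on intervals of length $O(1/M)$. Hence, for large $L$,
\[c(S)=\int A_S+\int B_S=T-2+O(1/M)\le T.\]

\textit{Step 6: the no case.} Let $S$ be arbitrary. For a proper vertex $v$, the integral of $G^2$ over its slot is at least
\begin{align*}
(L-1)\eta G_-^2+2\eta G_0^2&\ge\frac{2(L-1)}{L+1}\,\eta\,(G_0-G_-)^2\\
&\ge\frac\eta2\big(E_v(\sigma)-O(1/L)\big).
\end{align*}
Now let $u$ be an improper left vertex. Its edge weights are distinct powers of two, so $|\sum_{k\ni u}\omega_k(n_k-1)|\ge2$. By~\eqref{eq:jump}, $|G_+-G_-|\ge1$ for large $L$. The integral over its slot is then at least $(L-1)\eta/2$. For large $L$, this is at least $\eta/2$ times the sum of $E_v(\sigma)$ over $u$ and all its neighbors, because that sum is $O(1)$. Every improper right vertex has an improper left neighbor. Summing over the slots gives
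\[\int_0^P(G_A^2+G_B^2)\ge\frac\eta2\big(E(\sigma)-O(n/L)\big).\]
We have $1/\mu_A,1/\mu_B\ge\eta(1-O(L^{-2}))$ and $E(\sigma)=O(n)$. The anchors contribute at most $M$ to the sum in~\eqref{eq:square}. Therefore
\begin{equation}\label{eq:no}
W_T(S)\le W_0+M-\frac{\eta^2}4\big(E_0+\xi n-O(n/L)\big).
\end{equation}

\textit{Step 7: the gap.} Fix $L$ large enough for the previous steps, and so that the terms $O(n/L)$ in~\eqref{eq:yes} and~\eqref{eq:no} are at most $\xi n/4$. Set
\[w=W_0+M-\frac{\eta^2}4\big(E_0+\xi n/2\big).\]
In the yes case, $D^*\le T$. In the no case, every $S$ has $w-W_T(S)\ge\xi n\eta^2/16=\Omega(1/n)$. Since $r(S)=O(n)$ and $T=\Theta(n)$, equation~\eqref{eq:D} gives
\[D(S)\ge T+\frac{w-W_T(S)}{r(S)}\ge T\big(1+\Omega(n^{-3})\big).\]

The instance has $O(n)$ nodes, and its data are rationals computable in polynomial time. All $r_i,s_i,d_i$ are $\Theta(1)$, and $w=\Theta(n^2)$. Round these numbers to multiples of $n^{-4}$. By~\eqref{eq:D}, each $D(S)$ changes by a factor $1\pm O(n^{-4})$, so the gap survives. A change of units now makes all data integers of magnitude $\poly(n)$. This proves strong NP-hardness.

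For a suitable $\eps=\Theta(n^{-3})$, a $(1+\eps)$-approximation distinguishes the two cases. An FPTAS would thus decide 3SAT in polynomial time. A scheme with exponent $\theta<1/3$ would decide it in time $2^{O(n^{3\theta})}\poly(m)=2^{o(m)}$, contradicting ETH. \hfill$\blacksquare$

\end{document}
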